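\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\textbf{A short privacy proof for differentially private\\ Riemannian optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Han, Mishra, Jawanpuria and Gao that Riemannian (stochastic) gradient descent with Gaussian tangent noise is differentially private. The difficulty is to show that the privacy cost of a step is quadratic in the sampling rate. We obtain this by differentiating the logarithm of a mixture in two places, each of which contributes one factor of the rate. The argument needs no series expansion, no splitting into bulk and tail, and no subsampling theorem. It gives one explicit bound for all batch sizes and noise levels. The original statement leaves the constant in the noise variance unspecified. We show that it can always be chosen in terms of the privacy parameters alone, and that it is absolute wherever the original proof makes it so. Two examples show that it cannot be absolute without restriction.
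\end{abstract}

\section{Introduction}

A trained model can reveal information about the records used to fit it. Differential privacy \cite{dmns} limits this leakage, and a standard way to achieve it in empirical risk minimization is to perturb the gradients \cite{bst,abadi}. Han, Mishra, Jawanpuria and Gao \cite{han} carried this method over to the problem
\begin{equation}\label{eq:erm}
\min_{w\in\M}\Big\{F(w)=\frac1n\sum_{i=1}^n f(w;z_i)\Big\}
\end{equation}
on a $d$-dimensional Riemannian manifold $\M$. Their main theorem \cite[Theorem 1]{han} says that, for $L_0$-Lipschitz losses, $T$ steps of noisy gradient descent with batches of size $b$ are $(\epsilon,\delta)$-differentially private when the noise variance is
\begin{equation}\label{eq:sigma}
\sigma^2=\frac{c\,T\log(1/\delta)L_0^2}{n^2\epsilon^2}
\end{equation}
and $\sigma^2\ge 4L_0^2/b^2$. Here $c$ is an unspecified constant.

The hard part is a bound of order $q^2$, where $q=b/n$, on the moments of the privacy loss of one step. In \cite{han} this is imported from the subsampling theorem of \cite{wbk}, together with an estimate from \cite{wjeg} of the sum that theorem produces. These results restrict the parameters, and the full batch needs a separate calculation.

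\paragraph{Contributions.}
We replace all three ingredients by one lemma (Lemma~\ref{lem:moments}). Its proof takes less than a page and uses the chain rule, the weighted AM--GM inequality, and the formula for a product of Gaussian densities. The privacy theorem follows by Markov's inequality, with an explicit $c$ for every choice of parameters (Theorem~\ref{thm:privacy}). No result from the privacy literature is assumed.

For $\epsilon\le\log(1/\delta)$, our constant is absolute throughout the range covered by the proof in \cite{han}, and also whenever $Tq^2\ge\epsilon$. Section~\ref{sec:examples} shows that an absolute constant is impossible without restrictions of both kinds. For completeness, Section~\ref{sec:utility} derives the accompanying utility rates by standard arguments.

\section{Preliminaries and related work}

\paragraph{Riemannian geometry.}
We assume that $\M$ is complete and that $\|\grad f(w;z)\|_w\le L_0$ for all $w,z$. The tangent Gaussian $\N_w(0,\sigma^2)$ has density proportional to $\exp(-\|\xi\|_w^2/(2\sigma^2))$ on $T_w\M$. We fix a measurable choice of orthonormal bases of the tangent spaces. In these bases the norm is Euclidean and the noise is $\N(0,\sigma^2I_d)$. The privacy proof uses no other geometry.

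\paragraph{Differential privacy.}
Two datasets of size $n$ are neighbours if they agree in all but one entry.

\begin{definition}[Differential privacy]
A mechanism $\mathcal R$ is $(\epsilon,\delta)$-differentially private if
$\PP(\mathcal R(D)\in A)\le e^\epsilon\,\PP(\mathcal R(D')\in A)+\delta$
for all neighbours $D,D'$ and all measurable $A$.
\end{definition}

Throughout, $\epsilon>0$, $0<\delta<1$, $1\le b\le n$, and
\[
\ell=\log(1/\delta),\qquad q=\frac bn,\qquad a=\frac{2L_0}{b\sigma}.
\]
Thus the hypothesis $\sigma^2\ge4L_0^2/b^2$ reads $a\le1$. For $b<n$, the proof in \cite{han} applies its Lemma~3 at an integer order $\lambda\ge2\ell/\epsilon$. That lemma requires $a\le1$ and\footnote{In \cite{han} the leading factor $a^{-2}$ is printed as $\sigma^2$. The two agree when the sensitivity $2L_0/b$ is normalized to one. We use the scale-invariant form, as does the privacy theorem of \cite{wjeg}.}
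\begin{equation}\label{eq:old}
\lambda\le\frac{2}{3a^2}\log\frac{1}{q(\lambda+1)(1+a^{-2})}.
\end{equation}
This condition is weakest at $\lambda=\lceil2\ell/\epsilon\rceil$. It forces $\lambda q<1$, so it excludes large batches.

\paragraph{Moments under subsampling.}
The scheme of bounding one moment per step, multiplying, and applying Markov's inequality is the moments accountant of Abadi et al.\ \cite{abadi}; see also \cite{mironov}. We keep this scheme and change the one-step estimate.

For batches of fixed size, the closest earlier estimate is that of Bun, Dwork, Rothblum and Steinke \cite{bdrs}. They bound a power of the likelihood ratio by a quadratic below a threshold and control the remaining tail separately, for small $q$ and a restricted range of orders. Wang, Balle and Kasiviswanathan \cite{wbk} use a binomial expansion and a family of ternary divergences. Both works treat more general mechanisms than ours. For Gaussian noise, Birrell et al.\ \cite{birrell} use a Taylor expansion in $q$ with explicit remainders, and Bok \cite{bok} reduces the worst case to a one-parameter maximization. Poisson sampling is treated in \cite{mtz,steinke}. The closed-form bound of \cite{mtz} compares the two directions of the divergence, splits the integral, and handles the tail by cases.

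Our reduction to a pair of mixtures (Lemma~\ref{lem:coupling}) is a known coupling; see \cite{bdrs,bbg,wbk} and, in this form, \cite{birrell}. The expression of the score of a Gaussian mixture through posterior weights is Tweedie's formula \cite{efron}, used recently in \cite{leema} to compare divergences between mixtures. What we have not seen elsewhere is the proof of Lemma~\ref{lem:moments}, which combines this formula with a telescoping sum and a gradient bound that improves itself.

\section{Differential privacy on the tangent space}\label{sec:tools}

Here we state the two lemmas that control a single step. Both are proved in Appendix~\ref{app:tools}. Let $\varphi_y$ be the density of $\N(y,I_d)$. For $0<q\le1$, $a>0$ and an integer $\lambda\ge1$, put
\begin{equation}\label{eq:defs}
P_y=(1-q)\varphi_0+q\varphi_y,\qquad
\theta=(1-q)a^2,\qquad
\rho=\lambda\theta\min\{1,\,2qe^{(\lambda+2)\theta}\}.
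\end{equation}

\begin{lemma}[Moments bound]\label{lem:moments}
If $u,v\in\R^d$ satisfy $\|u\|,\|v\|,\|u-v\|\le a$, then
\[
\log\int\Big(\frac{P_u}{P_v}\Big)^{\lambda}P_u\;\le\;\lambda(\lambda+1)\,q^2a^2\,e^{\theta+2\rho}.
\]
\end{lemma}

The next lemma shows that these are the only pairs of densities we need.

\begin{lemma}[Reduction to two mixtures]\label{lem:coupling}
Fix $w\in\M$ and neighbours $D,D'$. Let $\zeta=\frac1b\sum_{i\in B}\grad f(w;z_i)+\xi$, where $B$ is a uniform $b$-subset of $\{1,\dots,n\}$ and $\xi\sim\N_w(0,\sigma^2)$ is independent of $B$. One can draw $B$ together with a finite random variable $U$, having the same law under $D$ and $D'$, so that the following holds. Given $U$, and after a common affine change of coordinates, $\zeta$ has density $P_u$ under $D$ and $P_v$ under $D'$, where $\|u\|,\|v\|,\|u-v\|\le a$.
\end{lemma}

\begin{remark}[Size of the constant]
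For Gaussian noise, the result of \cite{bdrs} bounds the left side in Lemma~\ref{lem:moments} by $6\lambda(\lambda+1)q^2a^2$ when $q\le\frac1{10}$, $a^2\le\frac15$ and $(\lambda+1)a^2\le\frac12\log\frac1q$; see \cite[Table 1]{mtz}. In that range $\rho\le e^{1/5}\sqrt q\log\frac1q<0.9$, so Lemma~\ref{lem:moments} gives the same bound with $e^2$ in place of $6$.
\end{remark}

\section{Private Riemannian (stochastic) gradient descent}\label{sec:alg}

Algorithm~\ref{alg} is the method of \cite{han}. Its last line covers the three outputs considered there: the last iterate, a random iterate, and a geodesic average.

\begin{algorithm}[ht]
\caption{Noisy Riemannian (stochastic) gradient descent \cite{han}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a dataset $D$, and data-independent $w_0,T,b,(\eta_t),L_0,\epsilon,\delta,c$. Define $\sigma$ by \eqref{eq:sigma}.
\FOR{$t=0,\dots,T-1$}
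\STATE Independently draw a uniform $b$-subset $B_t$ of $\{1,\dots,n\}$ and $\xi_t\sim\N_{w_t}(0,\sigma^2)$.
\STATE Put $\zeta_t=\frac1b\sum_{i\in B_t}\grad f(w_t;z_i)+\xi_t$ and $w_{t+1}=\Exp_{w_t}(-\eta_t\zeta_t)$.
\ENDFOR
\STATE \textbf{Output:} any measurable function of $w_0,\dots,w_T$ and independent randomness.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy guarantees}

\begin{theorem}[Privacy guarantee]\label{thm:privacy}
Let $\lambda=\lceil2\ell/\epsilon\rceil$, and define $\theta,\rho$ by \eqref{eq:defs}. For all $T\ge1$ and $1\le b\le n$, Algorithm~\ref{alg} is $(\epsilon,\delta)$-differentially private provided that
\begin{equation}\label{eq:c}
c\ge16(1+\epsilon/\ell)\,e^{\theta+2\rho}.
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] Under the sole hypothesis $\sigma^2\ge4L_0^2/b^2$, any $c\ge16(1+\epsilon/\ell)e^{2\lambda+1}$ suffices. This threshold depends only on $\epsilon$ and $\delta$.
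\item[(ii)] Any $c\ge16e^5(1+\epsilon/\ell)$ suffices if $b=n$, or if $a\le1$ and \eqref{eq:old} holds, or if $Tq^2\ge\epsilon$. For $\epsilon\le\ell$ one may therefore take $c=32e^5$.
\end{enumerate}
\end{theorem}

Part (i) has exactly the hypotheses stated in \cite[Theorem 1]{han}. The first two cases of (ii) are those that its proof covers. The factor $1+\epsilon/\ell$ is implicit in that proof too. To prove the theorem we reveal the variable $U$ of Lemma~\ref{lem:coupling} at every step, multiply the bounds from Lemma~\ref{lem:moments}, and apply Markov's inequality. Appendix~\ref{app:alg} has the details.

\subsection{Convergence guarantees}\label{sec:utility}

The results of this subsection follow from standard recursions \cite{zs,kns,gl}, and we claim no novelty for them. Let $w^*$ minimize $F$, and put $V=L_0^2+d\sigma^2$. The excess risk of an output $w$ is $\E F(w)-F(w^*)$.

\paragraph{Geodesic convex optimization.}
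As in \cite{han}, assume that $w^*$ and the iterates lie in a set $\W$ of diameter $D_\W$, any two points of which are joined by a unique minimizing geodesic, contained in $\W$. Let the sectional curvature be at least $-\kappa$, and put $\varsigma=\sqrt\kappa D_\W/\tanh(\sqrt\kappa D_\W)$, with $\varsigma=1$ if $\kappa=0$. Call $F$ \emph{$\beta$-convex} if it is $\beta$-strongly convex along these geodesics at unit speed; $\beta=0$ is geodesic convexity. Given weights $p_t>0$, the geodesic average $\bar w_{T-1}$ is formed by setting $\bar w_0=w_0$ and moving from $\bar w_{t-1}$ a fraction $p_t/(p_0+\dots+p_t)$ of the way to $w_t$.

\paragraph{Nonconvex optimization.}
Call $F$ \emph{$L_1$-smooth} if $F(\Exp_w\xi)\le F(w)+\langle\grad F(w),\xi\rangle_w+\frac{L_1}2\|\xi\|_w^2$ for all $w,\xi$. The Polyak--\L{}ojasiewicz (PL) condition is $F(w)-F(w^*)\le\tau\|\grad F(w)\|_w^2$.

\begin{theorem}[Utility]\label{thm:utility}
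The following hold for every batch size.
\begin{enumerate}
\item[(a)] If $F$ is $0$-convex, $\eta_t=D_\W/\sqrt{\varsigma VT}$ and $p_t=1$, then $\bar w_{T-1}$ has excess risk at most $D_\W\sqrt{\varsigma V/T}$.
\item[(b)] If $F$ is $\beta$-convex with $\beta>0$, $\eta_t=2/(\beta(t+2))$ and $p_t=t+1$, then $\bar w_{T-1}$ has excess risk at most $2\varsigma V/(\beta T)$.
\item[(c)] If $F$ is $L_1$-smooth and PL, and $\eta_t=2\tau/(t+2)$, then $w_T$ has excess risk at most $2L_1\tau^2V/T$.
\item[(d)] If $F$ is $L_1$-smooth, $F(w_0)-F(w^*)\le\Delta$ for a public $\Delta>0$, and $\eta_t=\sqrt{2\Delta/(L_1VT)}$, then a uniformly chosen $w\in\{w_0,\dots,w_{T-1}\}$ has $\E\|\grad F(w)\|_w^2\le\sqrt{2L_1\Delta V/T}$.
\end{enumerate}
\end{theorem}

Take $T=n^2$, $c=32e^5$ and $\epsilon\le1\le\ell$. Then $Tq^2=b^2\ge\epsilon$, so the algorithm is private for every $b$, and
\[
\frac VT=O\Big(\frac{d\log(1/\delta)L_0^2}{n^2\epsilon^2}\Big).
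\]
This gives the four rates of \cite[Table 1]{han} in $n,d,\epsilon,\delta$ and $L_0$.

\begin{remark}[Comparison with the original utility statements]
The stepsizes in (b)--(d) and the number of steps in (c) and (d) differ from those in \cite{han}. In (c) we have $L_1\tau^2$ where \cite{han} has $\tau^{-1}(F(w_0)-F(w^*))\log n$; the proof there uses the PL inequality with $\tau$ inverted. Gaussian noise does not by itself keep the iterates in $\W$. On a Hadamard manifold, projecting each iterate onto a public closed convex $\W$ does. This affects neither proof, since the projection is data-independent and does not increase the distance to $w^*$.
\end{remark}

\section{Examples}\label{sec:examples}

Two examples show that no absolute $c$ works under the sole hypothesis $\sigma^2\ge4L_0^2/b^2$. Fix any $c>0$. Take $\M=\R$, $f(w;z)=zw$ with $z\in\{-1,1\}$, $L_0=1$, $w_0=0$, $\eta_t=1$, and output $w_T$.

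\subsection{Small batches and few steps}

Let $T=b=1$, $\delta=n^{-2}$ and $\epsilon=\sqrt{c\ell}/(2n)$. Then $\sigma^2=4$, and $\epsilon\le1\le\ell$ for large $n$. Let all entries of $D'$ be $-1$, and obtain $D$ by changing one to $1$. The variable $(1-w_1)/2$ has density $\varphi_0$ under $D'$ and
\[
\varphi_0(x)\Big(1+\frac{e^{x-1/2}-1}{n}\Big)
\]
under $D$. Put $x_0=\frac12+\log(2+2n\epsilon)=O(\log\log n)$. On $A=[x_0,x_0+1]$ the ratio of the densities is at least $1+2\epsilon+1/n\ge e^\epsilon+1/n$. Hence, for large $n$,
\[
\PP_D(A)-e^\epsilon\PP_{D'}(A)\ge\frac{\varphi_0(x_0+1)}n=n^{-1-o(1)}>\delta .
\]

\subsection{Large privacy budgets}

Let $b=n=1$ and $\delta=\frac14$, and take $T$ large enough that $\sigma^2\ge4$. Then $w_T\sim\N(-zT,T\sigma^2)$. The event $w_T<0$ has probability at least $\frac12$ if $z=1$, and at most $e^{-T/(2\sigma^2)}=e^{-\epsilon^2/(2c\ell)}$ if $z=-1$. Privacy would give $\frac14\le e^{\epsilon-\epsilon^2/(2c\ell)}$, which fails for large $\epsilon$. So $c$ must grow linearly in $\epsilon$, as it does in \eqref{eq:c}.

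\section{Concluding remarks}

The privacy of noisy Riemannian gradient descent rests on one inequality for two Gaussian mixtures. The factor $q^2$ in that inequality comes from a product of two mixture weights, and this observation handles small batches and the full batch together. The proof is specific to Gaussian noise. We have not optimized its constants, and numerical accountants such as \cite{birrell,bok} remain preferable for setting the noise in practice.

\appendix
\section{Proofs}

\subsection{Proofs from Section \ref{sec:tools}}\label{app:tools}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
Let $r=P_u/P_v$ and $\Phi_k(y)=\log\int r^kP_y$. Since $\Phi_k(v)=\Phi_{k-1}(u)$ and $\Phi_0(u)=0$, the quantity to be bounded is
\[
\Phi_\lambda(u)=\sum_{k=1}^\lambda\big(\Phi_k(u)-\Phi_k(v)\big).
\]
The segment from $v$ to $u$ has length at most $a$ and lies in the ball $\|y\|\le a$. So it suffices to show, for fixed $1\le k\le\lambda$, that
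\begin{equation}\label{eq:goal}
\|\nabla\Phi_k(y)\|\le2kq^2a\,e^{\theta+2\rho}\qquad\text{for }\|y\|\le a.
\end{equation}

\emph{Two mixture weights.} For $s>0$, the weighted AM--GM inequality $1-q+qs\ge s^q$ gives
\[
\pi(s):=\frac{qs}{1-q+qs}\le qs^{1-q}.
\]
Put $H(y)=\int r^k\varphi_y=\int r(x+y)^k\varphi_0(x)\,dx$, so that $\Phi_k(y)=\log\big((1-q)H(0)+qH(y)\big)$. By the chain rule,
\begin{equation}\label{eq:weights}
\nabla\Phi_k(y)=\pi\Big(\frac{H(y)}{H(0)}\Big)\nabla\log H(y),
\qquad
\nabla\log r=\pi\Big(\frac{\varphi_u}{\varphi_0}\Big)u-\pi\Big(\frac{\varphi_v}{\varphi_0}\Big)v .
\end{equation}
The last expression is a difference of two points of the triangle with vertices $0,u,v$, so $\|\nabla\log r\|\le a$. This justifies differentiating $H$ under the integral, which gives
\begin{equation}\label{eq:crude}
\nabla H(y)=k\int r^k\,(\nabla\log r)\,\varphi_y,
\qquad\text{and hence}\qquad
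\|\nabla\log H\|\le ka .
\end{equation}

\emph{A gradient bound that improves itself.} Let $h_1=(1-q)u$ and $h_2=(1-q)v$. Since $(1-q)^2\le1-q$, we have $(\varphi_u/\varphi_0)^{1-q}\le\varphi_{h_1}/\varphi_0$, and likewise for $v$ and $h_2$. So \eqref{eq:weights} also gives $\|\nabla\log r\|\le qa(\varphi_{h_1}+\varphi_{h_2})/\varphi_0$. Insert this into the integral in \eqref{eq:crude} and use $\varphi_h\varphi_y/\varphi_0=e^{\langle h,y\rangle}\varphi_{y+h}$:
\begin{equation}\label{eq:self}
\|\nabla\log H(y)\|\le kqa\sum_{i=1}^2e^{\langle h_i,y\rangle}\frac{H(y+h_i)}{H(y)} .
\end{equation}
We apply \eqref{eq:self} twice, noting that $a\|h_i\|\le\theta$. First, \eqref{eq:crude} gives $H(y+h_i)/H(y)\le e^{k\theta}$. Thus \eqref{eq:crude} and \eqref{eq:self} together yield
\[
\|\nabla\log H(y)\|\le ka\min\{1,\,2qe^{(k+2)\theta}\}\qquad\text{for }\|y\|\le2a .
\]
Now let $\|y\|\le a$. Integrating this bound from $y$ to $y+h_i$, and from $0$ to $y$, shows that $H(y+h_i)/H(y)\le e^\rho$ and $(H(y)/H(0))^{1-q}\le e^\rho$. By \eqref{eq:weights} and a second use of \eqref{eq:self},
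\[
\|\nabla\Phi_k(y)\|\le qe^{\rho}\cdot2kqa\,e^{\theta+\rho},
\]
which is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coupling}]
Say the datasets differ in entry $n$. Draw a uniform $(b-1)$-subset $S$ of $\{1,\dots,n-1\}$ and a uniform index $j\in\{1,\dots,n-1\}\setminus S$; if $b=n$, put $j=n$. Set $U=(S,j)$. Independently, let $B=S\cup\{n\}$ with probability $q$ and $B=S\cup\{j\}$ otherwise. Then $B$ is uniform.

Write $g(z)=\frac1b\big(\grad f(w;z)+\sum_{i\in S}\grad f(w;z_i)\big)$. Given $U$, the batch gradient equals $g(z_j)$ with probability $1-q$ under both datasets. With probability $q$ it equals $g(z_n)$ under $D$ and $g(z_n')$ under $D'$. Any two values of $g$ are within $2L_0/b=a\sigma$ of each other. So $(\zeta-g(z_j))/\sigma$ has the stated densities.
\end{proof}

\subsection{Proofs from Section \ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Theorem \ref{thm:privacy}]
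Fix neighbours $D,D'$ and draw each batch as in Lemma~\ref{lem:coupling}. The transcript $(U_t,\zeta_t)_{t<T}$ determines the iterates, so it suffices to prove the privacy inequality for the transcript. Its likelihood ratio is $R=\prod_{t<T}r_t$, where $r_t$ is the ratio of the conditional densities of $\zeta_t$ given $U_t$ and the earlier transcript. Apply Lemmas~\ref{lem:moments} and~\ref{lem:coupling} conditionally to each factor, starting with the last. Since $Tq^2a^2=4\epsilon^2/(c\ell)$ and $(\lambda+1)\epsilon/\ell\le2(1+\epsilon/\ell)$, condition \eqref{eq:c} gives
\[
\log\E_DR^\lambda\le T\lambda(\lambda+1)q^2a^2e^{\theta+2\rho}
\le\lambda\epsilon\,\frac{8(1+\epsilon/\ell)e^{\theta+2\rho}}{c}\le\frac{\lambda\epsilon}2 .
\]
By Markov's inequality, $\PP_D(R>e^\epsilon)\le e^{-\lambda\epsilon/2}\le\delta$. Hence, for every event $A$,
\[
\PP_D(A)\le\PP_D(A\cap\{R\le e^\epsilon\})+\delta\le e^\epsilon\PP_{D'}(A)+\delta .
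\]

For (i), $a\le1$ gives $\theta\le1$ and $\rho\le\lambda$. For (ii), it is enough to check that $\theta\le1$ and $\rho\le2$.
\begin{itemize}
\item If $b=n$, then $\theta=\rho=0$.
\item If $a\le1$ and \eqref{eq:old} holds, then $\theta\le1$ and $2\lambda q\le e^{-3\lambda a^2/2}$. So $\rho\le\min\{\lambda,e^{(2-\lambda/2)a^2}\}\le2$, because the second term is at most $\sqrt e$ for $\lambda\ge3$.
\item If $Tq^2\ge\epsilon$, then $\theta,\rho\le\lambda a^2\le4\lambda\epsilon/(c\ell)\le8(1+\epsilon/\ell)/c\le1$. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:utility}]
Given the past, $\zeta_t$ has mean $\grad F(w_t)$ and second moment at most $V$. Put $\Delta_t=\E F(w_t)-F(w^*)$ and $s_t=\E\dist^2(w_t,w^*)$.

For (a) and (b) we use the comparison inequality of Zhang and Sra \cite{zs}. It states that if the curvature is at least $-\kappa$, $\Exp_w(x)=w^*$ and $\|x\|_w=\dist(w,w^*)\le D_\W$, then
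\[
\dist^2(\Exp_w\xi,w^*)\le\|x\|_w^2-2\langle\xi,x\rangle_w+\varsigma\|\xi\|_w^2 .
\]
With $\xi=-\eta_t\zeta_t$ and $\beta$-convexity, this gives
\[
s_{t+1}\le(1-\beta\eta_t)s_t-2\eta_t\Delta_t+\varsigma\eta_t^2V .
\]
In (a), summing gives $\eta_0\sum_{t<T}\Delta_t\le D_\W^2$. In (b), multiplying by $(t+1)(t+2)$ and summing gives $\sum_{t<T}(t+1)\Delta_t\le\varsigma VT/\beta$. Both claims follow, since convexity and induction give $F(\bar w_{T-1})\le\sum_{t<T}p_tF(w_t)/\sum_{t<T}p_t$.

For (c) and (d), smoothness gives
\[
\Delta_{t+1}\le\Delta_t-\eta_t\,\E\|\grad F(w_t)\|_{w_t}^2+\tfrac12L_1\eta_t^2V .
\]
In (c), the PL condition turns this into $(t+1)(t+2)\Delta_{t+1}\le t(t+1)\Delta_t+2L_1\tau^2V$, so $\Delta_T\le2L_1\tau^2V/(T+1)$. In (d), summing gives $\eta_0\sum_{t<T}\E\|\grad F(w_t)\|_{w_t}^2\le2\Delta$, and we divide by $\eta_0T$.
\end{proof}

\end{document}
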